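# Re-reading the sinks: Optimal latent widths for nested sum-decompositions

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural network on a directed hypergraph updates each net from a multiset of multisets of neighboring features. Luo et al. (2024) showed that every continuous update of this kind is a nested sum-decomposition of outer width $4dN_vN_\sigma$. Here $d$ is the feature dimension, $N_v$ the largest node degree and $N_\sigma$ the largest number of sinks. We study updates that, after pooling, read the sinks again, at most $r$ at a time. Their decomposition is the case $r=0$.

Let $D\le dN_vN_\sigma$ be the intrinsic dimension bound of the sink data. We prove that width $2\lfloor D/(r+1)\rfloor+1$ suffices for universal approximation at every order $r$. Under a divisibility condition, this is exactly optimal in the worst case over feature domains. At orders zero and one the representation is exact. So one extra pass lowers the optimal width from $2D+1$ to $D+1$, and we show that further passes cannot lower it again. Finally, exact representation is possible at width $\lfloor D/\lambda\rfloor+1$, for every $\lambda$, with a fixed encoder and order $O(\lambda^{5/2}\log(D+1))$.

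## 1 Introduction

A circuit netlist can be modeled as a directed hypergraph in which each net joins one driver to a set of sinks. The DE-HNN model of Luo et al. (2024) processes it with two sums. Each node sums over its incident nets, and each net then sums over its sinks. Their main theorem states that these two sums represent every continuous nested-permutation invariant function. Its proof uses an inner width of $2dN_v$ and an outer width of $4dN_vN_\sigma$.

The outer width is the bottleneck, since a net can have more than $10^5$ sinks. The proof makes the pooled vector determine all the sink data. No argument of that kind can go below the dimension of the data, and in the worst case it must pay twice that dimension. However, the sink features are still available after they have been pooled. We ask how much width is saved by reading them again.

**Our work.** Let the features lie in a compact set of covering dimension at most $k$. Let $T\le N_vN_\sigma$ bound the total degree of the sinks of a net, and put $D=kT$. Our contributions are the following.

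- We extend the nested sum-decomposition by a read-out of order $r$. We prove that outer width $2\lfloor D/(r+1)\rfloor+1$ is universal for approximation (Theorem 1(d)).
- We prove exact representation at order one with width $D+1$ (Theorem 1(b)). At logarithmic order, we prove exact representation with any fixed fraction of that width (Theorem 1(c)). The encoders in these results do not depend on the target.
- We prove matching lower bounds at every order, and for any number of adaptive pooling passes (Theorem 2). They hold for scalar targets, for target-dependent encoders and for approximation.

**Related work on sum-decompositions.** Sum-decompositions were introduced by Zaheer et al. (2017). For $n$ scalars, the optimal width is $n$ (Wagstaff et al., 2022). For $n$ vectors in $\mathbb R^d$, upper bounds of about $2nd$ are due to Dym and Gortler (2025), Amir et al. (2023), and Tabaghi and Wang (2024). Dym et al. (2025) reach $(2n-1)d$ with sorting. Syed et al. (2026) prove the lower bound $d(n-1)$.

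The dimension count of Dym and Gortler also applies to nested multisets, where it gives about $2dN_vN_\sigma$. We treat this as the benchmark, and we regard our order-zero upper bound as a refinement of known arguments. The new upper bounds are those for $r\ge1$.

Returning a pooled vector to the elements is a familiar operation (Zaheer et al., 2017; Segol and Lipman, 2020), including on hypergraphs (Wang et al., 2023). Summing over tuples is Janossy pooling (Murphy et al., 2019). We know of no published optimal widths for their combination.

Our tilings and error iteration come from the superposition theorems of Kolmogorov (1957) and Ostrand (1965), in the Baire-category form of Kahane (1975). The use of gap counts in Theorem 1(d) is akin to the maps with thin fibers of Balitskiy and Berdnikov (2022). The lower bounds rest on a theorem of Skopenkov (2003). They also use one input to index a finite family of targets, a device found in Syed et al. (2026).

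## 2 Modeling net neighborhoods as nested multisets

**Multisets.** For a compact metric space $K$, let $\mathbb X_{\le n,K}$ be the set of multisets of at most $n$ points of $K$. Multisets of different sizes are at distance $1$. For equal sizes we use the bottleneck matching distance, truncated at $1$. This makes $\mathbb X_{\le n,K}$ a compact metric space.

We identify a multiset with its multiplicity function, so multisets can be added and subtracted. Sums over $x\in Y$ count multiplicity, and sums over $S\subseteq Y$ run over subsets of positions.

**Net neighborhoods.** A net $\sigma$ has a driver $\mathsf v_\sigma$, a sink set $\mathsf S_\sigma$ and a feature $\mu_\sigma\in\mathcal B$. We assume that $\mathcal B\subset\mathbb R^d$ is compact, with covering dimension at most $k$, where $k\ge1$. One may always take $k=d$. We do not assume that $\mathcal B$ is connected.

For a node $v$, let $X_v$ be the multiset of features of its incident nets. The update of $\sigma$ receives $X_{\mathsf v_\sigma}\in\mathcal K$ and $\{\!\{X_v\}\!\}_{v\in\mathsf S_\sigma}\in\mathcal Y$, where
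$$
\mathcal K=\mathbb X_{\le N_v,\mathcal B}\setminus\{\emptyset\},\qquad
\mathcal Y=\Big\{Y\in\mathbb X_{\le N_\sigma,\mathcal K}:\ \sum_{X\in Y}|X|\le T\Big\}.
$$
Here $N_v\le T\le N_vN_\sigma$. The choice $T=N_vN_\sigma$ imposes no extra restriction and is the setting of Luo et al.

A continuous *nested-permutation invariant* function is a continuous map $\mathcal F:\mathcal K\times\mathcal Y\to\mathbb R^q$. A function given only on a closed subset extends to this domain by Tietze's theorem.

## 3 Re-reading: a net update with a second pass

### 3.1 The base update

**[Node Update]** Each node computes
$$
m_v=\sum_{\mu\in X_v}\phi_1(\mu)\in\mathbb R^{d'}.
$$

**[Net Update]** The net pools its sinks into
$$
h=\sum_{v\in\mathsf S_\sigma}\phi_2(m_v)\in\mathbb R^{d''}.
$$
An update of *order* $r$ then outputs
$$
\sum_{s=0}^{r}\ \sum_{\{v_1,\dots,v_s\}\subseteq\mathsf S_\sigma}
\rho_s(m_{\mathsf v_\sigma},h;\,m_{v_1},\dots,m_{v_s}).\tag{1}
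$$
All maps are continuous on their ambient Euclidean spaces, and $\rho_s$ is symmetric in its last $s$ arguments. We call $d'$ the inner width and $d''$ the outer width.

Order zero is exactly the decomposition of Luo et al. Order one has the form
$$
\rho_0(m_{\mathsf v_\sigma},h)+\sum_{v\in\mathsf S_\sigma}\rho_1(m_{\mathsf v_\sigma},h;m_v).
$$
It costs one more pass over the sinks, which accumulates directly into the $q$ output coordinates. Order $r$ costs $O(N_\sigma^r)$ read-out evaluations.

### 3.2 Theoretical analysis

**Theorem 1 (Simplified).** *Let $D=kT$. With inner width $2kN_v+1$, every continuous nested-permutation invariant function is realized by (1) in each of the following ways.*

| | Order | Outer width | Guarantee |
|---|---|---|---|
| (a) | $0$ | $2D+1$ | exact |
| (b) | $1$ | $D+1$ | exact |
| (c) | $O(\lambda^{5/2}\log(D+1))$, any integer $\lambda\ge1$ | $\lfloor D/\lambda\rfloor+1$ | exact |
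| (d) | any $r\ge0$ | $2\lfloor D/(r+1)\rfloor+1$ | any uniform accuracy |

The idea is that each coordinate of $h$ nearly determines the sink data, unless some sinks fall into thin gaps assigned to that coordinate. There are at most $D$ such incidences over all coordinates.

At order zero, the undamaged coordinates must outvote the damaged ones. At order one, each coordinate is weighted by one minus its gap count, which halves the damage. At higher orders, the read-out inspects the sinks in the gaps and subtracts their contribution.

### 3.3 Augmenting the update with more passes

A *multi-pass update* computes, for any number $\ell$ of passes,
$$
h_j=\sum_{v\in\mathsf S_\sigma}\phi_{2,j}(m_v,m_{\mathsf v_\sigma},h_1,\dots,h_{j-1}),\qquad j=1,\dots,\ell,
$$
with continuous $\phi_{2,j}$. It then applies (1) with $r=1$ and $h=(h_1,\dots,h_\ell)$. Its outer width is the total dimension of $h$.

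**Theorem 2 (Simplified).** *There is a connected compact feature domain of dimension $k$ with the following properties.*

- *If $r+1$ divides $T$ and $N_\sigma$, universal approximation at order $r$ requires $d''\ge 2D/(r+1)+1$.*
- *If $T$ and $N_\sigma$ are even, universal approximation by multi-pass updates requires $d''\ge D+1$.*
- *In all cases, it requires $d'\ge2kN_v+1$.*

Under these divisibility conditions, the widths in Theorem 1(a), (b) and (d) cannot be lowered even by one. Detailed statements and proofs are in the Supplement.

## 4 Conclusion

A read-out of order $r$ divides the optimal outer width of a nested sum-decomposition by essentially $r+1$. Exact representation survives at order one. At logarithmic order, it survives below the dimension of the input.

Two questions remain open. We do not know whether Theorem 1(d) can be made exact for fixed $r\ge2$, and the order in Theorem 1(c) need not be optimal. Also, our optimality is in the worst case over domains of a given dimension. On a cube, our upper and lower bounds differ by a factor of about two. These results concern representation by continuous maps, and we make no claim about training.

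---

# Supplement

## A Theoretical Analysis

### A.1 Preliminaries

Let $K$ be a compact metric space with a continuous weight $\kappa:K\to\{1,2,\dots\}$. Write $\kappa(Y)=\sum_{x\in Y}\kappa(x)$.

A *tiling* with $w$ channels and mesh $\delta$ consists of the following, for each $a=1,\dots,w$:

- a finite family $\mathcal T_a$ of pairwise disjoint nonempty compact *tiles* of diameter at most $\delta$;
- a continuous function $\chi_a:K\to[0,1]$ that equals $1$ outside the tiles of $\mathcal T_a$.

We require $\sum_a\chi_a\le\kappa$. We call $(K,\kappa)$ *tileable* if such tilings exist for all $w$ and $\delta>0$.

A multiset is *$a$-clean* if all its elements lie in tiles of $\mathcal T_a$. Put $L_a(Y)=\sum_{x\in Y}\chi_a(x)$. At most $L_a(Y)$ elements of $Y$ lie outside those tiles, and
$$
\sum_aL_a(Y)\le\kappa(Y).\tag{2}
$$

**Lemma 1.** *The space $\mathcal B$ with weight $k$ is tileable. So is $\mathcal K$ with weight $\kappa(X)=k|X|$.*

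*Proof.* Consider $\mathcal B$ first. If $w\le k$, take no tiles and $\chi_a=1$.

For $w>k$ we use Theorem 1 of Ostrand (1965). It states that, given an open cover of a metric space of dimension at most $k$, there are $w$ discrete families of open sets refining it, any $k+1$ of which together cover the space. Apply it to a cover by sets of diameter at most $\delta$. By compactness, each family is finite and its members have disjoint closures. Take the nonempty closures as tiles.

Let $U_a$ be the union of the $a$-th family. Put $e_a(b)=\min\{1,\operatorname{dist}(b,\mathcal B\setminus U_a)\}$, where the distance to the empty set is infinite. At each $b$, at most $k$ of these numbers vanish. The $(k+1)$-st smallest is continuous and positive, so it is at least some $\eta>0$ on $\mathcal B$. Set $\chi_a=(1-e_a/\eta)_+$. At most $k$ of the $\chi_a$ are nonzero at any point, as required.

For $\mathcal K$, each multiset of tiles $t_1,\dots,t_s\in\mathcal T_a$ with $1\le s\le N_v$ defines the tile of all $\{\!\{b_1,\dots,b_s\}\!\}$ with $b_i\in t_i$. These tiles are compact, pairwise disjoint and of diameter at most $\delta$. Put $\chi_a(X)=\max_{b\in X}\chi_a(b)$. This equals $1$ outside the new tiles, and $\sum_a\chi_a(X)\le k|X|$. ∎

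From now on $(K,\kappa)$ is tileable. For $\varphi\in C(K,\mathbb R^w)$, write $H(Y)=\sum_{x\in Y}\varphi(x)$, with coordinates $H_a$. We call $\varphi$ *resolving* if, for all $n$ and $\delta>0$, there is a tiling with $w$ channels such that, for every $a$,
$$
Y,Y'\in\mathbb X_{\le n,K}\ \text{are $a$-clean and}\ H_a(Y)=H_a(Y')
\ \Longrightarrow\ \operatorname{dist}(Y,Y')<\delta.\tag{3}
$$

**Lemma 2.** *Resolving maps exist for every $w$.*

*Proof.* Fix $n$ and $\delta$. Let $G_{n,\delta}$ be the set of $\varphi$ that satisfy (3) for some tiling.

This set is open. For a fixed tiling, the $a$-clean pairs at distance at least $\delta$ form a compact set, on which $|H_a(Y)-H_a(Y')|$ is bounded away from zero.

It is also dense. Given $\varphi$ and $\varepsilon>0$, take a tiling of mesh less than $\delta$ such that each $\varphi_a$ oscillates by less than $\varepsilon/2$ on each tile. Assign to the tiles of $\mathcal T_a$ constants that are linearly independent over $\mathbb Q$ and within $\varepsilon$ of $\varphi_a$ there. By Tietze's theorem, a continuous perturbation of $\varphi_a$ of size at most $\varepsilon$ takes these values. Its sum over an $a$-clean multiset determines the number of elements in each tile, which gives (3).

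By Baire's theorem, $\bigcap_{n,j}G_{n,1/j}$ is nonempty. ∎

**Lemma 3.** *Let $\varphi$ be resolving and let $U\subset K$ be a finite set. If $e$ linearly independent vectors $z\in\mathbb Z^U$ satisfy $\sum_xz(x)\varphi(x)=0$, then $ew\le\kappa(U)$.*

*Proof.* Let $V$ be their rational span. For every $U'\subseteq U$ that supports a nonzero vector of $V$, fix one such integer vector. Its positive and negative parts are distinct multisets on $U'$ with the same value of $H$. There are finitely many of these pairs. Choose $n$ above their sizes and $\delta$ below their distances, and take a tiling satisfying (3).

Let $U_a$ be the set of points of $U$ lying in tiles of $\mathcal T_a$. By (3), $U_a$ supports no nonzero vector of $V$. So restriction to $U\setminus U_a$ is injective on $V$, and $e\le|U\setminus U_a|\le L_a(U)$. Sum over $a$ and use (2). ∎

For the rest of this subsection, fix a resolving $\varphi$, a positive integer $D$, and a compact set $\mathcal Y$ of multisets with $\kappa(Y)\le D$. In particular, $|Y|\le D$ on $\mathcal Y$. Let $E$ be a Banach space. Norms of functions are supremum norms.

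**Proposition 1.** *Let $f\in C(\mathcal Y,E)$, $s\ge0$ and $\varepsilon>0$. There are a tiling and continuous maps $\gamma_a:\mathbb X_{\le s,K}\times\mathbb R\to E$, with values in the convex hull of $f(\mathcal Y)\cup\{0\}$, such that*
$$
\|\gamma_a(S,H_a(Y))-f(Y)\|\le\varepsilon
$$
*whenever $Y\in\mathcal Y$, $S\subseteq Y$, $|S|\le s$ and $Y-S$ is $a$-clean.*

*Proof.* Choose $\delta<1$ such that $f$ changes by less than $\varepsilon$ over distances less than $\delta$. Take a tiling satisfying (3) with $n=D$.

Fix $a$. The pairs $y=(S,R)$ with $|S|\le s$, $R$ $a$-clean and $S+R\in\mathcal Y$ form a compact set $W$. If $W$ is empty, take $\gamma_a=0$. Otherwise put $\bar f(y)=f(S+R)$ and $\pi(y)=(S,H_a(S+R))$.

If $\pi(y)=\pi(y')$, then $S=S'$ and $H_a(R)=H_a(R')$, so (3) gives $\|\bar f(y)-\bar f(y')\|<\varepsilon$. By compactness, there is $\eta>0$ such that the same inequality holds whenever $\operatorname{dist}(\pi(y),\pi(y'))<2\eta$.

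Choose finitely many $y_i$ whose images are $\eta$-dense in $\pi(W)$. Define
$$
b_i(z)=\big(2-\operatorname{dist}(z,\pi(y_i))/\eta\big)_+,\qquad
\gamma_a=\frac{\sum_ib_i\,\bar f(y_i)}{\max\{1,\sum_ib_i\}}.
$$
At $\pi(y)$ we have $\sum_ib_i\ge1$. So $\gamma_a(\pi(y))$ is a convex combination of values within $\varepsilon$ of $\bar f(y)$. ∎

A *read-out of order $r$* is a function on $\mathcal Y$ of the form
$$
g(Y)=\sum_{S\subseteq Y,\ |S|\le r}\psi(S,H(Y)),
$$
whose *kernel* $\psi$ is bounded and continuous. We use two elementary facts.

**Products.** The product of read-outs of orders $r_1$ and $r_2$, one of them scalar, is a read-out of order $r_1+r_2$. Its kernel is the sum of $\psi_1(S_1,h)\psi_2(S_2,h)$ over $S_1\cup S_2=S$ with $|S_i|\le r_i$. This kernel has norm at most $3^{r_1+r_2}\|\psi_1\|\|\psi_2\|$.

**Iteration.** Suppose there are constants $C$ and $\theta<1$ such that every $f\in C(\mathcal Y,E)$ has an order-$r$ read-out $g$ with
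$$
\|\psi\|\le C\|f\|,\qquad \|f-g\|\le\theta\|f\|.\tag{4}
$$
Then every $f$ equals an order-$r$ read-out. Indeed, apply (4) to the successive residuals. The $j$-th kernel has norm at most $C\theta^j\|f\|$, so the series of kernels converges uniformly, and its sum represents $f$.

The next proposition gives functions of low order that peak at a prescribed input, even when $H$ is far from injective.

**Proposition 2.** *Let $\lambda\ge1$ be an integer and suppose $w>D/\lambda$. Put*
$$
M=(D+1)^\lambda,\qquad \nu=\big\lceil\sqrt{8\lambda^3}\,\log_2(8M)\big\rceil .
$$
*For every $Z\in\mathcal Y$ and $\delta>0$, there is a read-out $p:\mathcal Y\to[0,1]$ of order $4\nu$ such that $p(Z)=1$, and $p(Y)\le1/(16M)$ whenever $\operatorname{dist}(Y,Z)\ge\delta$. Its kernel is bounded independently of $Z$ and $\delta$.*

*Proof.* Let $\Gamma=\{Y\in\mathcal Y:H(Y)=H(Z)\}$. Give finitely supported functions the norm $\|z\|_\kappa=\sum_x\kappa(x)|z(x)|$. Lemma 3 with $e=1$ gives
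$$
\|Y-Z\|_\kappa\ge w\qquad\text{for }Y\in\Gamma\setminus\{Z\}.\tag{5}
$$

*Step 1: inputs that mostly reuse the points of $Z$.* Let $o(Y)$ be the total weight of the elements of $Y$ that do not occur in $Z$. Let $V$ be the real span of the differences $Y-Z$ with $Y\in\Gamma$ and $o(Y)\le w/2$.

Any $e$ independent differences of this kind are supported on a set of weight at most $D+ew/2$. Lemma 3 gives $ew\le D+ew/2$. Hence $\dim V\le2D/w<2\lambda$. In particular, $V$ is supported on a finite set.

We use the following form of John's theorem (John, 1948). On a normed space of dimension $e\ge1$, there are finitely many functionals $\ell_i$ of norm at most one, and weights $c_i\ge0$ of sum one, such that $\sum_ic_i\ell_i(z)^2\ge\|z\|^2/e$ for all $z$.

Apply this to $V$. By the Hahn–Banach and Tietze theorems, we can write $\ell_i(z)=\sum_xz(x)\kappa(x)\xi_i(x)$ with continuous $\xi_i:K\to[-1,1]$. Use this formula to extend $\ell_i$ to all finitely supported $z$, and set
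$$
Q(Y)=\frac1{4D^2}\sum_ic_i\,\ell_i(Y-Z)^2\in[0,1].
$$
If $V=0$, set $Q=0$. By (5), $Q(Y)>1/(8\lambda^3)$ for every $Y\in\Gamma\setminus\{Z\}$ with $o(Y)\le w/2$.

*Step 2: a quadratic test.* For $\eta>0$, define
$$
o_\eta(Y)=\sum_{x\in Y}\kappa(x)\min\{1,\operatorname{dist}(x,\operatorname{supp}Z)/\eta\},\qquad
\Delta_\eta=\tfrac12\big(Q+o_\eta/D\big).
$$
Then $\Delta_\eta$ is an order-two read-out with values in $[0,1]$, and $\Delta_\eta(Z)=0$. Its kernel is bounded independently of $Z$ and $\eta$.

As $\eta$ decreases to zero, $o_\eta$ increases to $o$. At every $Y\in\Gamma\setminus\{Z\}$, the limit of $\Delta_\eta(Y)$ exceeds $\tau=1/(16\lambda^3)$. This follows from Step 1 when $o(Y)\le w/2$, and from $o(Y)/D>1/(2\lambda)$ otherwise.

The increasing open sets $\{\Delta_\eta>\tau\}$ therefore cover the compact set $\{Y\in\Gamma:\operatorname{dist}(Y,Z)\ge\delta\}$. Fix $\eta$ for which one of them covers it. Then the compact set
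$$
\{Y\in\mathcal Y:\operatorname{dist}(Y,Z)\ge\delta,\ \Delta_\eta(Y)\le\tau\}
$$
misses $\Gamma$. Choose a continuous $\beta:\mathbb R^w\to[0,1]$ that vanishes on its image under $H$ and equals $1$ at $H(Z)$.

*Step 3: amplification.* Let $\mathrm{Ch}_\nu$ be the Chebyshev polynomial of degree $\nu$, and put
$$
P(t)=\frac{\mathrm{Ch}_\nu(1+\tau-t)^2}{\mathrm{Ch}_\nu(1+\tau)^2}.
$$
Then $P(0)=1$ and $0\le P\le1$ on $[0,1]$. Since $1+x\ge2^x$ for $0\le x\le1$,
$$
\mathrm{Ch}_\nu(1+\tau)\ge\tfrac12(1+\sqrt{2\tau})^\nu\ge4M.
$$
So $P\le1/(16M)$ on $[\tau,1]$. The function $p=\beta(H)\,P(\Delta_\eta)$ has the required values. The product rule gives its order and its kernel bound. ∎

### A.2 Proof of Theorem 1

**Theorem 1 (Detailed).** *There is a continuous $\phi_1:\mathbb R^d\to\mathbb R^{2kN_v+1}$ whose sum $\Phi_1(X)=\sum_{\mu\in X}\phi_1(\mu)$ is injective on $\mathcal K$. Fix any continuous $\phi_1$ with injective sum, of any width, and let $D=kT$.*

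*In each of cases (a)–(c), there is a single continuous $\phi_2$ such that every continuous $\mathcal F:\mathcal K\times\mathcal Y\to\mathbb R^q$ equals (1) for suitable continuous $\rho_0,\dots,\rho_r$.*

- *(a) $r=0$ and $d''=2D+1$.*
- *(b) $r=1$ and $d''=D+1$.*
- *(c) $r=4\nu+\lambda-1=O(\lambda^{5/2}\log(D+1))$ and $d''=\lfloor D/\lambda\rfloor+1$, where $\lambda\ge1$ is any integer and $\nu$ is as in Proposition 2.*

*In addition:*

- *(d) For every $r\ge0$, every such $\mathcal F$ and every $\varepsilon>0$, some update (1) with $d''=2\lfloor D/(r+1)\rfloor+1$ is uniformly within $\varepsilon$ of $\mathcal F$. Here $\phi_2$ may depend on $\mathcal F$ and $\varepsilon$.*

*Proof.* **Reduction to read-outs.** Take a resolving map on $\mathcal B$ with $2kN_v+1$ channels, and extend it to $\mathbb R^d$. Two distinct members of $\mathcal K$ with equal sums would give a nonzero integer relation on a set of weight at most $2kN_v$. Lemma 3 excludes this, which proves the first statement.

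Now use $K=\mathcal K$, $\kappa(X)=k|X|$, $E=C(\mathcal K,\mathbb R^q)$ and $f(Y)=\mathcal F(\cdot,Y)$. The map $f$ is continuous because $\mathcal F$ is uniformly continuous.

It suffices to represent or approximate $f$ by a read-out. Indeed, $\Phi_1$ is a homeomorphism onto its compact image. Given an encoder $\varphi$ and a kernel $\psi$, define $\phi_2(\Phi_1(X))=\varphi(X)$ and
$$
\rho_s\big(\Phi_1(X_0),h;\Phi_1(X_1),\dots,\Phi_1(X_s)\big)=\psi(\{\!\{X_1,\dots,X_s\}\!\},h)(X_0).
$$
Extend these maps by Tietze's theorem, and average $\rho_s$ over permutations of its last $s$ arguments.

For (a)–(c), fix a resolving $\varphi$ with $w=d''$ channels. We verify (4) for every $f\ne0$.

**(a)** Apply Proposition 1 with $s=0$ and $\varepsilon=\|f\|/(2w)$. Write $g_a(Y)=\gamma_a(\emptyset,H_a(Y))$, so that $\|g_a\|\le\|f\|$.

If $L_a(Y)<1$, then $Y$ is $a$-clean. Hence in all cases
$$
\|f(Y)-g_a(Y)\|\le\varepsilon+2L_a(Y)\|f\|.
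$$
By (2), the average of the $g_a$ has error at most $\varepsilon+(2D/w)\|f\|=(1-\frac1{2w})\|f\|$. Its kernel has norm at most $\|f\|$.

**(b)** Define $\varepsilon$ and $g_a$ in the same way, now with $w=D+1$. Set
$$
g(Y)=\frac1w\sum_a\big(1-L_a(Y)\big)\,g_a(Y).
$$
Since $L_a$ is a sum over the elements of $Y$, this is an order-one read-out. Its kernel has norm at most $\|f\|$. We claim that, at every $Y$,
$$
\|f(Y)-(1-L_a(Y))g_a(Y)\|\le\varepsilon+L_a(Y)\|f\|.\tag{6}
$$

If $L_a(Y)<1$, then $Y$ is $a$-clean, and (6) follows from
$$
f-(1-L_a)g_a=L_af+(1-L_a)(f-g_a).
$$
If $L_a(Y)\ge1$, the left side of (6) is at most $\|f\|+(L_a(Y)-1)\|f\|$. This proves the claim.

Averaging (6) and using (2) gives $\|f-g\|\le\varepsilon+(D/w)\|f\|=(1-\frac1{2w})\|f\|$.

**(c)** Let $M=(D+1)^\lambda$. Choose $\delta$ such that $f$ changes by at most $\|f\|/(16M)$ over distances less than $\delta$.

By Proposition 2 and compactness, there are $Z_1,\dots,Z_J$ with peak functions $p_j$ such that the open sets $\{p_j>1/2\}$ cover $\mathcal Y$. Let $\zeta:\mathcal Y\to\mathbb R^J$ be a subordinate partition of unity, and give $\mathbb R^J$ the $\ell^1$ norm.

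Apply Proposition 1 to $\zeta$, with $s=\lambda-1$ and $\varepsilon=1/2$. The resulting maps $\gamma_a$ have nonnegative coordinates $\gamma_{a,j}$ whose sum is at most one. Define
$$
u_j(Y)=p_j(Y)\sum_a\ \sum_{S\subseteq Y,\ |S|<\lambda}\gamma_{a,j}(S,H_a(Y)),\qquad
g=\frac1M\sum_ju_j\,f(Z_j).
$$
By the product rule, $g$ has order $r=4\nu+\lambda-1$. Let $C_0$ be the kernel bound of Proposition 2. Since $\sum_j\gamma_{a,j}\le1$, the kernel of $g$ has norm at most $3^rwC_0\|f\|/M$. This bound does not depend on $J$ or $\delta$.

Fix $Y$. There are at most $w(D+1)^{\lambda-1}\le M$ pairs $(a,S)$. Therefore
$$
\sum_ju_j(Y)\le M,\qquad
\sum_{j:\ \operatorname{dist}(Y,Z_j)\ge\delta}u_j(Y)\le\frac1{16}.
$$

By (2), some channel has $L_a(Y)\le D/w<\lambda$. Let $S$ consist of the elements of $Y$ outside its tiles. Then $|S|<\lambda$ and $Y-S$ is $a$-clean, so $\gamma_a(S,H_a(Y))$ is within $1/2$ of $\zeta(Y)$. It thus has mass at least $1/2$ on the indices with $p_j(Y)>1/2$. Hence $\sum_ju_j(Y)\ge1/4$.

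Now write
$$
f(Y)-g(Y)=\Big(1-\frac1M\sum_ju_j(Y)\Big)f(Y)+\frac1M\sum_ju_j(Y)\big(f(Y)-f(Z_j)\big).
$$
Split the last sum according to whether $\operatorname{dist}(Y,Z_j)<\delta$. This gives
$$
\|f-g\|\le\Big(1-\frac1{4M}+\frac1{16M}+\frac2{16M}\Big)\|f\|=\Big(1-\frac1{16M}\Big)\|f\|,
$$
which is (4).

**(d)** Let $w=\lfloor D/(r+1)\rfloor+1$, and take a resolving $\varphi$ with $w$ channels. Apply Proposition 1 to $f$, with $s=r$ and the given $\varepsilon$. As the encoder we use $(\varphi,\chi_1,\dots,\chi_{w-1})$, which has width $2w-1$.

Put $\hat L_a=L_a$ for $a<w$, and $\hat L_w=D-\sum_{a<w}L_a$. These are affine functions of the pooled vector. They sum to $D$, and $\hat L_a\ge L_a$ on $\mathcal Y$ by (2).

Choose $c$ with $D/w<c<r+1$, and let $b=c/(r+1)<1$. Define
$$
\alpha_a=\frac{(c-\hat L_a)_+}{\sum_{a'}(c-\hat L_{a'})_+},\qquad
\theta_a(x)=\frac{(\chi_a(x)-b)_+}{1-b}.
$$
The first denominator is at least $wc-D>0$. So the $\alpha_a$ are nonnegative continuous functions of the pooled vector, and they sum to one.

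Suppose that $\alpha_a>0$ at $Y$. Then $L_a(Y)<c$, so at most $r$ elements of $Y$ have $\theta_a>0$. Form a random $R\subseteq Y$ by including each element $x$ independently with probability $\theta_a(x)$. Almost surely, $|R|\le r$ and $R$ contains every element outside the tiles of $\mathcal T_a$. By Proposition 1, $\mathbb E\,\gamma_a(R,H_a(Y))$ is within $\varepsilon$ of $f(Y)$.

For $|S|\le r$, put $\hat\gamma_a(S,t)=\sum_{S'\subseteq S}(-1)^{|S|-|S'|}\gamma_a(S',t)$. Möbius inversion gives $\gamma_a(R,t)=\sum_{S\subseteq R}\hat\gamma_a(S,t)$. Taking expectations,
$$
\mathbb E\,\gamma_a(R,H_a(Y))=\sum_{S\subseteq Y,\ |S|\le r}\hat\gamma_a(S,H_a(Y))\prod_{x\in S}\theta_a(x).
$$
The right side is an order-$r$ read-out defined on all of $\mathcal Y$. Multiply it by $\alpha_a$ and sum over $a$. The result is an order-$r$ read-out for the enlarged encoder, and it is within $\varepsilon$ of $f$ everywhere. ∎

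### A.3 Proof of Theorem 2

Let $\mathsf K_n$ denote the complete graph on $n$ vertices, realized in $\mathbb R^3$.

**Lemma 4 (Skopenkov, 2003).** *Every continuous map $(\mathsf K_5)^n\to\mathbb R^{2n}$ identifies two points that lie in disjoint closed cells of the product cell structure.*

For piecewise linear maps, this is Lemma 2 in the arXiv version of that paper. The pairs in question form a compact set. A continuous counterexample would therefore give a piecewise linear one by uniform approximation.

**Theorem 2 (Detailed).** *Let $\mathcal B=(\mathsf K_{5T})^k\subset\mathbb R^{3k}$, and put*
$$
t_r=\min\Big\{\Big\lfloor\frac T{r+1}\Big\rfloor,\ N_v\Big\lfloor\frac{N_\sigma}{r+1}\Big\rfloor\Big\}.
$$
*For each class below, there is a continuous $\mathcal F:\mathcal K\times\mathcal Y\to[-1,1]$ at uniform distance at least $1$ from every member of the class.*

- *(i) Order-$r$ updates with $d''\le2kt_r$ and any $d'$, provided $t_r\ge1$.*
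- *(ii) Multi-pass updates with $d''\le2kt_1$ and any $d'$, provided $t_1\ge1$.*
- *(iii) Updates of either kind with $d'\le2kN_v$ and any $d''$.*

*If instead $\mathcal B\subset\mathbb R^d$ is any compact set with nonempty interior, the same holds with the respective conditions $d''<dt_r$, $d''<dt_1$ and $d'<dN_v$.*

When $r+1$ divides $T$ and $N_\sigma$, we have $t_r=T/(r+1)$. This gives the simplified statement.

*Proof.* Take $t=t_r$, $t=t_1$ or $t=N_v$, according to the case. Since $t\le T$, the space $\mathcal B$ contains disjoint copies $B_1,\dots,B_t$ of $(\mathsf K_5)^k$. Let $\Pi=B_1\times\dots\times B_t$. By Lemma 4, there is a compact set $\Omega$ of pairs of distinct points of $\Pi$ such that
$$
\text{every continuous map }\Pi\to\mathbb R^{2kt}\text{ identifies a pair in }\Omega.\tag{7}
$$

For (i) and (ii), partition $\{1,\dots,t\}$ into $\lceil t/N_v\rceil$ nonempty groups of size at most $N_v$. For $u\in\Pi$, let $A(u)$ contain one element $\{\!\{u_i:i\in I\}\!\}$ for each group $I$. The map $A$ is continuous and injective. With $r=1$ in case (ii), define
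$$
Y_i(u,u')=(r+1-i)A(u)+iA(u'),\qquad i=0,\dots,r+1.
$$
By the choice of $t$, these multisets lie in $\mathcal Y$. They are distinct when $u\ne u'$.

**(i)** For each pair in $\Omega$, choose a continuous function $\mathcal Y\to[-1,1]$ that equals $(-1)^i$ near $Y_i(u,u')$ for every $i$. The same function serves all nearby pairs. By compactness, finitely many functions $f_1,\dots,f_J$ serve all of $\Omega$.

Choose distinct driver inputs $X^1,\dots,X^J\in\mathcal K$. By Tietze's theorem, there is a continuous $\mathcal F$ with values in $[-1,1]$ and $\mathcal F(X^j,\cdot)=f_j$.

Given an update, apply (7) to the map $u\mapsto\sum_{X\in A(u)}\phi_2(\Phi_1(X))$. We obtain a pair for which all the $Y_i$ have the same pooled vector $h$. Use a driver $X^j$ such that $f_j$ serves this pair.

With the driver and $h$ fixed, a multiset $S$ of sink inputs occurs $\prod_X\binom{Y_i(X)}{S(X)}$ times in (1). The multiplicities $Y_i(X)$ are affine in $i$, and $|S|\le r$. So the output is a polynomial in $i$ of degree at most $r$.

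An error below $1$ would force this polynomial to alternate strictly in sign at $r+2$ points. That is impossible.

**(ii)** Consider the compact sets
$$
\{2A(u):u\in\Pi\}\quad\text{and}\quad\{A(u)+A(u'):(u,u')\in\Omega\}.
$$
They are disjoint, because each member of the second has an element of multiplicity one. Choose a continuous $\mathcal F$ with values in $[-1,1]$ that ignores the driver, equals $1$ on the first set, and equals $-1$ on the second.

Fix a driver and an update. Apply (7) to the map that sends $u$ to the vector $(h_1,\dots,h_\ell)$ computed on $2A(u)$. We obtain a pair for which $2A(u)$ and $2A(u')$ give the same vector.

The input $A(u)+A(u')$ gives this vector too. Indeed, if the first $j-1$ passes agree on all three inputs, then its $j$-th sum is the mean of the other two, which are equal.

The order-one output on $A(u)+A(u')$ is therefore the mean of the other two outputs. An error below $1$ would make it negative and both of them positive, a contradiction.

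**(iii)** Put $X(u)=\{\!\{u_1,\dots,u_{N_v}\}\!\}$. Choose a continuous $\mathcal F$ with values in $[-1,1]$ such that
$$
\mathcal F\big(X(u),\{\!\{X(u)\}\!\}\big)=1\quad(u\in\Pi),\qquad
\mathcal F\big(X(u),\{\!\{X(u')\}\!\}\big)=-1\quad((u,u')\in\Omega).
$$
This is possible because the two sets of inputs are compact and disjoint. By (7), $\Phi_1(X(u))=\Phi_1(X(u'))$ for some pair in $\Omega$. The update gives the same output on the two corresponding inputs, so its error is at least $1$.

Finally, suppose that $\mathcal B$ has nonempty interior in $\mathbb R^d$. Take the $B_i$ to be disjoint cubes, and let $\Omega$ consist of the antipodal pairs on a small $(dt-1)$-sphere in $\Pi$. The Borsuk–Ulam theorem gives (7) with $dt-1$ in place of $2kt$. The rest of the proof is unchanged. ∎

**Remark 1.** In an actual netlist, the feature $\mu_\sigma$ belongs to $X_v$ for every node $v$ of $\sigma$. Suppose that $T=N_vN_\sigma$ and $N_v\ge2$. Insert one fixed feature into every inner multiset of the proof above. The resulting inputs occur in directed hypergraphs, since each other incident net can be given a private sink. So the lower bounds also hold on realizable inputs, with $N_v-1$ in place of $N_v$ and $(N_v-1)N_\sigma$ in place of $T$.
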